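# Exact generic orders of well-posedness for polynomial vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Xiang proved a well-posedness theorem, with no rate, for generalized vector equilibrium problems on compact sets. In this paper, we study the best Hölder order that is valid on every compact semi-algebraic set for generic polynomial data of a fixed degree $d\ge3$, with $n$ variables and $m$ criteria. For the Pareto cone, the order $1/2$ known from scalar optimization holds if and only if $m\le2$ or $m\ge2n-2$; otherwise the best order is $1/3$. For the Lorentz cone, a fixed feasible set and $(3n-1)/2\le m\le2n-4$, the best order is $2/5$. Each lower bound holds, on a suitable set, for an open family of problems.

**MSC:** 49K40; 90C31; 14P10

**Keywords:** well-posedness; generalized vector equilibrium problems; bounded rationality model; genericity; Lorentz cone

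## 1 Introduction

Hadamard well-posedness concerns errors in the data of a problem, while Tykhonov and Levitin-Polyak well-posedness concern errors in solving it [1]. Deng and Xiang [2] treated both errors at once for generalized vector equilibrium problems, using a bounded rationality model and the scalarization function of [3]. They showed that, on a compact set, the $\epsilon$-solutions of $\epsilon$-perturbed problems approach the solution set as $\epsilon\to0$. No Hölder order is common to all polynomial problems, as the minimization of $x^d$ on $[0,1]$ shows.

Rates are known under further assumptions. Strong pseudomonotonicity or strong convexity gives Hölder estimates [4, 5]. For polynomial data, Łojasiewicz inequalities give error bounds whose explicit exponents tend to zero as the degree or the dimension grows [6, 7]; see [8] for recent work on unbounded sets. Generic scalar problems behave much better. They satisfy a quadratic growth condition, which gives the order $1/2$ in every degree and dimension [9, 10]. Such problems have finitely many critical points, whereas a vector problem typically has a continuum of solutions, and some of them may remain degenerate under every small perturbation.

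We ask when the order $1/2$ survives in the model of [2], and what replaces it when it does not. Consider generic polynomial data of degree at most $d$, where $d\ge3$, with $m$ criteria. The best order valid on every compact semi-algebraic set $X\subset\mathbb R^n$ is as follows (Theorems 5.1 and 5.2).

| Ordering cone | Constraints | Dimensions | Order |
|---|---|---|---|
| Pareto | fixed or moving | $m\le2$ or $m\ge2n-2$ | $1/2$ |
| Pareto | fixed or moving | $3\le m\le2n-3$ | $1/3$ |
| Lorentz | fixed | $(3n-1)/2\le m\le2n-4$ | $2/5$ |

Thus all dimensions are settled for the Pareto cone, and the order depends on the shape of the cone. With seven variables and ten criteria, for example, it is $1/3$ for the Pareto cone and $2/5$ for the Lorentz cone.

The estimate of order $1/3$ follows quickly from the variational principle of Borwein and Preiss [11] and a stability theorem of Daniilidis and Pang [12]. The main work is to decide when it can be improved, and by how much.

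## 2 Preliminaries

Let $X\subset\mathbb R^n$ be nonempty, compact and semi-algebraic. Let $C\subset\mathbb R^m$ be a closed, convex, pointed semi-algebraic cone, and fix $e\in\operatorname{int}C$. Given $\varphi:X\times X\to\mathbb R^m$ and $G:X\rightrightarrows X$, the problem (GVEP) asks for $x\in G(x)$ with
$$\varphi(x,y)\notin-\operatorname{int}C,\qquad\forall y\in G(x).$$
The scalar case is denoted by (GEP).

Norms are Euclidean, and $\Delta_k$ is the simplex of probability vectors in $\mathbb R^k$. The letter $K$ denotes positive constants that are independent of the small parameters and may change from line to line.

**Lemma 2.1** ([3]) *The function $\xi_e(z)=\inf\{r:z\in re-C\}$ is Lipschitz and $C$-monotone, and $\xi_e(z+re)=\xi_e(z)+r$. Moreover, $\{\xi_e\le0\}=-C$ and $\{\xi_e<0\}=-\operatorname{int}C$.*

For the *Pareto cone* $\mathbb R^m_+$ we take $e=(1,\dots,1)$, so $\xi_e(z)=\max_iz_i$. For the *Lorentz cone* $\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{m-1}:z_0\ge|\bar z|\}$ we take $e=(1,0)$, so $\xi_e(z)=z_0+|\bar z|$.

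We use the standard facts on stratification and dimension of semi-algebraic sets [13]. A property of points of a finite-dimensional space is *generic* if it holds outside a proper algebraic subset.

**Lemma 2.2** ([12]) *Let $S:\mathbb R^N\rightrightarrows X$ be semi-algebraic with closed values. A generic point at which $S$ is nonempty has a neighborhood on which $S$ is nonempty-valued and Lipschitz in the Hausdorff metric.*

The next lemma is a variant of the classical estimates for nonnegative functions used by Fefferman and Phong [14].

**Lemma 2.3** *Let $P:\mathbb R^n\to[0,\infty)$ have $C^4$ norm at most $B$ on the ball $|h|\le r$, and let $P(0)\le\delta^2$ with $0<\delta\le1$. Then, with $K=K(n,r,B)$,*
$$|\nabla P(0)|\le K\delta,\qquad P(h)\ge P(0)+\langle\nabla P(0),h\rangle-K\delta|h|^2,\quad\forall h\in\mathbb R^n.$$

*Proof* After restricting to a line and rescaling, we may assume that $n=r=B=1$. Let $a_0,\dots,a_3$ be the Taylor coefficients at $0$. Since $P(\pm s)\ge0$,
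$$|a_1s+a_3s^3|\le\delta^2+a_2s^2+s^4,\qquad|s|\le1.$$
Taking $s=\sqrt\delta$ gives $a_2\ge-2\delta$. Put $\varrho=\max\{a_2,\delta\}^{1/2}$. Taking $s=\varrho$ and $s=\varrho/2$ gives $|a_3|\le12\varrho$. Taking $s=\delta/\varrho$ then gives $|a_1|\le15\delta\varrho$.

If $|s|\le\varrho/13$, then $P(s)-a_0-a_1s\ge(a_2-\varrho^2)s^2\ge-3\delta s^2$. Otherwise $a_0+|a_1s|\le K\delta s^2$, and it suffices to use $P\ge0$. □

## 3 Bounded rationality model and order of well-posedness for (GVEP)

We recall the model of [2]. The space $\Lambda$ consists of the pairs $\lambda=(\varphi,G)$ such that:

- $\varphi$ is bounded, $C$-upper semicontinuous and zero on the diagonal;
- $G$ is continuous with nonempty compact values;
- the solution set $E(\lambda)$ is nonempty.

With $d_H$ denoting the Hausdorff metric, put
$$\rho(\lambda,\lambda')=\sup_{x,y}|\varphi(x,y)-\varphi'(x,y)|+\sup_xd_H(G(x),G'(x)).$$
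The feasible set is $f(\lambda)=\{x:x\in G(x)\}$, and the rationality function is $\Phi(\lambda,x)=\sup_{y\in G(x)}\{-\xi_e\varphi(x,y)\}$. The approximate solutions form the set
$$E(\lambda,\epsilon)=\{x\in X:\operatorname{dist}(x,f(\lambda))\le\epsilon,\ \Phi(\lambda,x)\le\epsilon\}.$$

**Definition 3.1** The *modulus of well-posedness* of $\lambda\in\Lambda$ is
$$\omega_\lambda(\epsilon)=\sup\{\operatorname{dist}(x,E(\lambda)):\lambda'\in\Lambda,\ \rho(\lambda,\lambda')\le\epsilon,\ x\in E(\lambda',\epsilon)\}.$$
The problem *has order* $\alpha$ if $\omega_\lambda(\epsilon)\le K\epsilon^\alpha$ for all small $\epsilon>0$.

Theorem 4.1 of [2] gives $\omega_\lambda(\epsilon)\to0$ for every $\lambda\in\Lambda$.

Fix $d\ge3$ and $q\ge0$. Let $\mathcal P$ be the space of polynomial maps $F=(\varphi,g):\mathbb R^{2n}\to\mathbb R^m\times\mathbb R^q$ of degree at most $d$ with $\varphi(x,x)\equiv0$. Put
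$$G(x)=\{y\in X:g(x,y)\le0\},\qquad\lambda_F=(\varphi,G).$$
When $q=0$, we have $G\equiv X$.

**Definition 3.2** For given $n,m,C,d,q$, the *generic order equals* $\alpha$ if both of the following hold.

(i) For every $X$, a generic $F\in\mathcal P$ with $\lambda_F\in\Lambda$ gives a problem of order $\alpha$.

(ii) For some $X$, there is a nonempty open set of $F\in\mathcal P$ such that $\lambda_F\in\Lambda$ and $\liminf_{\epsilon\downarrow0}\epsilon^{-\alpha}\omega_{\lambda_F}(\epsilon)>0$.

We treat criteria and constraints together. Put $\mathbf e=(e,1,\dots,1)$ and $\xi(z,z')=\max\{\xi_e(z),z_1',\dots,z_q'\}$. Define
$$S(F,\epsilon)=\{x\in X:\xi F(x,x)\le\epsilon,\ \ \xi F(x,y)\ge-\epsilon\ \ \forall y\in X\}$$
and $S(F)=S(F,0)$. Clearly $E(\lambda_F)\subset S(F)$. Call $F$ *stable* if $S$ is nonempty-valued and Lipschitz near $F$ in $\mathcal P$. Stability is an open condition, and by Lemma 2.2 a generic $F$ with $\lambda_F\in\Lambda$ is stable.

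For $u=(b,A,t)$, where $b\in\{0\}\times\mathbb R^q$, $A\in\mathbb R^{(m+q)\times n}$ and $t\in\mathbb R$, put
$$F_u(x,y)=F(x,y)+b+A(y-x)+t|y-x|^2\mathbf e,\qquad F^t=F_{(0,0,t)}.$$

**Lemma 3.1** *Let $F$ be stable and $\lambda_F\in\Lambda$. Then $\lambda_F$ has order $\alpha$ provided that, for small $\epsilon$,*
$$\operatorname{dist}(x,S(F))\le K\epsilon^\alpha,\qquad\forall x\in S(F,\epsilon).\tag{1}$$

*Proof* If $t>0$ and $x\in S(F^{-t})$, then $\xi F(x,y)>0$ for $y\in X\setminus\{x\}$, so $x\in E(\lambda_F)$. Letting $t\to0$ and using stability, we see that $E(\lambda_F)$ is dense in $S(F)$.

Now let $\rho(\lambda_F,\lambda')\le\epsilon$ and $x\in E(\lambda',\epsilon)$. There are $x'\in f(\lambda')$ and $x''\in G(x')$ within $2\epsilon$ of $x$. Hence $\xi F(x,x)\le K\epsilon$. Each $y\in G(x)$ is within $\epsilon$ of $G'(x)$, so $\xi_e\varphi(x,y)\ge-K\epsilon$. For $y\in X\setminus G(x)$ we have $\xi F(x,y)>0$. Thus $x\in S(F,K\epsilon)$, and (1) applies. □

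**Definition 3.3** A *$\delta$-model at $x$* is a map $H(h)=F_u(z,z+h)$ with $z\in X$, $|z-x|+|u|\le\delta$ and $\xi H(0)=0$. Its first $m$ components are denoted by $\phi$. Lower bounds on $\xi H(h)$ are understood for $h\in X-z$.

Adding a linear map of norm $O(\delta)$ to a $\delta$-model gives an $O(\delta)$-model.

**Lemma 3.2** *Let $x,z\in X$ and $p\in\mathbb R^n$, and let $|z-x|$, $|p|$ and $|\xi F(x,z)|$ be at most $\delta$. Then there is a $K\delta$-model at $x$, centered at $z$, with*
$$\xi H(h)\ge\xi F(x,z+h)-\xi F(x,z)-\langle p,h\rangle.$$

*Proof* Put $\mu=\xi F(x,z)$ and write $F(x,z)-\mu\mathbf e=(c,c')$. Then $c\in-C$, $c'\le0$ and $|c|\le K\delta$. By monotonicity, the map
$$H^*(h)=F(x,z+h)-(\mu+\langle p,h\rangle)\mathbf e-(c,0)$$
satisfies the required inequality. Also $H^*(0)=(0,c')$.

The difference $D(h)=H^*(h)-F(z,z+h)$ has $C^2$ norm at most $K\delta$ on the ball of radius $\operatorname{diam}X+1$. Take $u=(D(0),D'(0),K'\delta)$ with $K'$ large. Taylor's formula gives $\xi H\ge\xi H^*$, and $H(0)=H^*(0)$. □

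The next step is the finite-dimensional form of the argument in [11].

**Lemma 3.3** *If $x\in S(F,\epsilon)$ and $0<\sqrt\epsilon\le\delta\le1$, then there is a $K\delta$-model at $x$ with*
$$\xi H(h)\ge-\min\{\epsilon\delta^{-2}|h|^2,\ 5\epsilon\delta^{-1}|h|\}.$$

*Proof* Let $z$ minimize $\xi F(x,y)+\epsilon\delta^{-2}|y-x|^2$ over $y\in X$. Then $|z-x|\le\sqrt2\delta$ and $|\xi F(x,z)|\le\epsilon$. The vector $p=2\epsilon\delta^{-2}(x-z)$ has norm at most $3\epsilon/\delta\le3\delta$.

Apply Lemma 3.2 with $3\delta$ in place of $\delta$. Its right-hand side is at least $-\epsilon\delta^{-2}|h|^2$, by minimality. It is also at least $-2\epsilon-3\epsilon|h|/\delta$. The linear bound follows from the first estimate if $|h|\le\delta$, and from the second otherwise. □

**Lemma 3.4** *Let $F$ be stable and $\delta$ small. If a $\delta$-model at $x$ satisfies*
$$\xi H(h)\ge-\delta(|\phi(h)|+|h|^2),\tag{2}$$
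*then $\operatorname{dist}(x,S(F))\le K\delta$.*

*Proof* Choose a linear function $\ell$ with $\ell(c)\ge|c|$ on $C$. Since $\phi-\xi_e(\phi)e\in-C$, we have $\ell(\phi)\le\ell(e)\xi H$. So $\xi H-\delta\ell(\phi)\ge0$ wherever $\xi H\ge0$. Where $\xi H<0$, we have $\phi\in-C$ and hence $-\ell(\phi)\ge|\phi|$. In both cases,
$$\xi H(h)-\delta\ell(\phi(h))\ge-\delta|h|^2.$$
Since $\ell(\phi(h))$ is linear up to $O(|h|^2)$, it follows that $z\in S(F_{u'})$ for some $u'$ with $|u'|\le K\delta$. Stability finishes the proof. □

Finally, let $j_xF$ consist of $g(x,x)$ and the derivatives of $F(x,\cdot)$ at $x$ of orders $1,2,3$. Let $\mathcal J$ be the space of such jets. The following is a standard transversality argument.

**Lemma 3.5** *If $B\subset\mathbb R^n\times\mathcal J$ is semi-algebraic of codimension greater than $n$, then a generic $F$ satisfies $(x,j_xF)\notin B$ for all $x$.*

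*Proof* As $d\ge3$, each map $F\mapsto j_xF$ is a linear surjection. Hence $\{(x,F):(x,j_xF)\in B\}$ has dimension less than $\dim\mathcal P$, and so does its projection to $\mathcal P$. □

## 4 Sufficient conditions for Hölder well-posedness of (GVEP)

Throughout this section $F$ is stable. By compactness, it suffices to prove (1) for small $\epsilon$ and for $x$ near a given point $\bar x\in S(F)$.

For two criteria, we combine the idea of active manifolds, as in [10], with the fact that the critical points form a set of dimension at most one.

**Lemma 4.1** *For the Pareto cone with $m\le2$, a generic $F$ satisfies (1) with $\alpha=1/2$.*

*Proof* (i) *Critical points.* Partition $X$ into finitely many smooth semi-algebraic manifolds $M$. Put $N_M=\{(x,p):x\in M,\ p\perp T_xM\}$ and
$$N=\bigcup_M\overline{N_M},\qquad N'=\bigcup_M(\overline{N_M}\setminus N_M).$$
Then $\dim N=n$ and $\dim N'<n$.

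A *multiplier* at a point $x\in X$ with $F(x,x)\le0$ is a vector $\zeta\in\Delta_{m+q}$ such that
$$\zeta_iF_i(x,x)=0\quad\forall i,\qquad\Big(x,\sum\zeta_i\nabla_yF_i(x,x)\Big)\in N.$$
It is *degenerate* if this pair lies in $N'$, or if $\zeta_i=F_i(x,x)=0$ for some $i$. Let $\Sigma$ be the set of points with a multiplier, and $\Sigma'$ the set of points with a degenerate one. First-order optimality on the strata gives $S(F)\subset\Sigma$.

Consider the tuples $(x,p,\zeta,c)$ with $(x,p)\in N$, $\zeta\in\Delta_{m+q}$, $c\in\{0\}\times\mathbb R^q_-$ and all $\zeta_ic_i=0$. They form a set of dimension at most $n+m+q-1$. The degenerate tuples form a set of dimension at most $n+m+q-2$. For each tuple, the equations
$$F(x,x)=c,\qquad\sum\zeta_i\nabla_yF_i(x,x)=p$$
impose $q+n$ independent affine conditions on $F$. Thus, generically, $\dim\Sigma\le m-1\le1$ and $\Sigma'$ is finite.

(ii) *The case $\bar x\in\Sigma'$.* The sets $\Sigma$ and $\Sigma'$ do not change when $F$ is replaced by $F^t$, and $S(F^t)$ increases with $t$. Near any point, $\Sigma$ has finitely many half-branches. A semi-algebraic subset either contains or misses an initial part of each. Hence the germs of $S(F^t)$ at the points of $\Sigma'$ change at only finitely many values of $t$.

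The corresponding exceptional set of $F$ is semi-algebraic and meets each line $\{F^t\}$ in a finite set. So, for generic $F$, there is $\sigma\in(0,1]$ such that $F^\sigma$ is stable and $S(F^\sigma)$ coincides with $S(F)$ near $\bar x$.

Lemma 3.3 with $\delta=\sqrt{\epsilon/\sigma}$ gives $z\in S((F^\sigma)_u)$ with $|z-x|+|u|\le K\sqrt\epsilon$. Thus $\operatorname{dist}(x,S(F^\sigma))\le K\sqrt\epsilon$, which proves (1) near $\bar x$.

(iii) *The case $\bar x\notin\Sigma'$.* We claim that
$$\Psi(x,w)=\min_{y\in X}\{\xi F(x,y)+|y-w|^2\}$$
is smooth near $(\bar x,\bar x)$. Let $M$ be the stratum containing $\bar x$, and let $I=\{i:F_i(\bar x,\bar x)=0\}$.

As $(x,w)\to(\bar x,\bar x)$, all minimizers $y$ tend to $\bar x$. If $y$ lies in a stratum $M'$, there is $\zeta\in\Delta_{m+q}$, supported on the indices where $F_i(x,y)$ is maximal, with
$$\Big(y,\sum\zeta_i\nabla_yF_i(x,y)+2(y-w)\Big)\in N_{M'}.$$
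Every limit of these vectors $\zeta$ is a multiplier at $\bar x$, and so is nondegenerate. Therefore, for $(x,w)$ near $(\bar x,\bar x)$, we have $M'=M$ and $\zeta_i>0$ for all $i\in I$. Every minimizer thus lies in
$$M_x=\{y\in M:F_i(x,y)=F_1(x,y)\ \ \forall i\in I\}.$$

The gradients of $F_i(\bar x,\cdot)|_M$ at $\bar x$, for $i\in I$, are affinely independent. Otherwise we could move a multiplier along an affine dependence until an entry vanished. So $M_x$ has a local parametrization $\gamma(x,s)$, smooth in $(x,s)$, with $\gamma(\bar x,0)=\bar x$. On it, the function being minimized is $F_1(x,\gamma)+|\gamma-w|^2$. At the base point, the first term has a minimum in $s$ and the second has a positive definite Hessian. The implicit function theorem proves the claim.

Now let $x\in S(F,\epsilon)$ be near $\bar x$. Lemma 2.3 applies to $P(h)=\Psi(x,x+h)+\epsilon$, since $P\ge0$ and $P(0)\le2\epsilon$. Put $p=\nabla P(0)$, and let $z$ attain $\Psi(x,x)$. Then $|z-x|$, $|p|$ and $|\xi F(x,z)|$ are $O(\sqrt\epsilon)$. The usual comparison for inf-convolutions gives, for $z+h\in X$,
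$$\xi F(x,z+h)-\xi F(x,z)\ge\Psi(x,x+h)-\Psi(x,x)\ge\langle p,h\rangle-K\sqrt\epsilon\,|h|^2.$$
Lemmas 3.2 and 3.4 give (1). □

For many criteria, the difficulty lies at the points where $\nabla_y\varphi$ has a kernel. Below, $\partial_v$ denotes differentiation in $y$ in the direction $v$.

**Lemma 4.2** *Let $C$ be the Pareto cone, $m\ge\max\{3,2n-2\}$ and $F$ generic. Suppose that $\bar x\in S(F)$ and that $J=\nabla_y\varphi(\bar x,\bar x)$ is not injective. Then $\ker J=\mathbb Rv$ for a unit vector $v$. Let $a_i\in v^\perp$ be the rows of $J$, and put*
$$Q=\tfrac12\partial_v^2\varphi(\bar x,\bar x),\qquad\Pi=\Big\{\zeta\in\Delta_m:\sum\zeta_ia_i=0\Big\}.$$
*One of the following holds.*

(a) *Near $\bar x$, the set $X$ is a smooth hypersurface transversal to $v$.*

(b) *The $a_i$ affinely span $v^\perp$, and $\langle\zeta,Q\rangle>0$ for some $\zeta\in\Pi$ with all entries positive.*

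(c) *$\bar x\in\operatorname{int}X$, $g(\bar x,\bar x)<0$, $\Pi=\{\zeta\}$ and $\langle\zeta,Q\rangle>0$.*

*Proof* Matrices with a $k$-dimensional kernel have codimension $k(m-n+k)$. Lemma 3.5 therefore excludes $k\ge2$, and also the case $n=1$. For $k=1$ the codimension is at least $n-1$. Parametrize these jets by $\bar x$, $v$, the vectors $a_i\in v^\perp$ and the remaining entries. By Lemma 3.5, we may exclude any condition of codimension two in these parameters.

Each of the following conditions has codimension at least one.

- (A) $\bar x\in\partial X$, or $g_j(\bar x,\bar x)=0$ for some $j$.
- (B) Some $n-1$ of the $a_i$ are linearly dependent.
- (C) $\langle\zeta,Q\rangle=0$ for some vertex $\zeta$ of $\Pi$.

They restrict, respectively, $(\bar x,g)$, the $a_i$, and $Q$ for given $a_i$. So at most one of them holds. If (B) fails, every vertex of $\Pi$ has exactly $n$ positive entries, and the corresponding $a_i$ form a simplex with $0$ in its interior in $v^\perp$.

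If (A) holds, excluding codimension two leaves two possibilities. In the first, $\bar x\in\operatorname{int}X$, exactly one $g_j$ vanishes, and $\partial_vg_j\ne0$. In the second, no $g_j$ vanishes, and $\partial X$ is locally a smooth hypersurface transversal to $v$. Then $X$ is locally this hypersurface or one of its closed sides.

Assume that (a) fails. Whether or not (A) holds, we can choose the sign of $v$ so that, for each $w$ and all small $\tau>0$, the point $y=\bar x+\tau v+\tau^2w$ lies in $X$ and satisfies $g(\bar x,y)<0$. Since $\bar x\in S(F)$, this gives $\max_i(\langle a_i,w\rangle+Q_i)\ge0$. By linear programming duality, $\Pi\ne\emptyset$ and
$$\beta:=\max_{\zeta\in\Pi}\langle\zeta,Q\rangle=\min_{w\perp v}\max_i(\langle a_i,w\rangle+Q_i)\ge0.$$

Suppose that $\beta=0$. Then (C) holds, so (A) and (B) fail. Take an optimal vertex $\zeta$ and an optimal $w$. The set $I=\{i:\langle a_i,w\rangle+Q_i=0\}$ contains the support of $\zeta$. The vector $(Q_i)_{i\in I}$ lies in an $(n-1)$-dimensional space determined by the $a_i$, so the case $|I|>n$ has codimension at least two. Thus $I$ is the support of $\zeta$, and $w$ is determined by the $a_i$ and $Q_i$ with $i\in I$.

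Let $c_i$ be the coefficient of $\tau^3$ in $\varphi_i(\bar x,\bar x+\tau v+\tau^2w)$. The equation $\langle\zeta,c\rangle=0$ would be a further nontrivial condition, on the third derivatives. Hence $\langle\zeta,c\rangle\ne0$. Choose $w'$ with $\langle a_i,w'\rangle+c_i=\langle\zeta,c\rangle$ for all $i\in I$. Along $y=\bar x+\tau v+\tau^2w+\tau^3w'$, every $\varphi_i(\bar x,y)$ is negative for small $\tau$ of a suitable sign. As (A) fails, this contradicts $\bar x\in S(F)$. So $\beta>0$.

If $0$ is interior to $\operatorname{conv}\{a_i\}$ in $v^\perp$, then positive vectors are dense in $\Pi$, and (b) holds. Otherwise (B) holds, and so (A) fails. Let $I'$ be the union of the supports of the elements of $\Pi$. The $a_i$ with $i\in I'$ lie in a supporting hyperplane, so they have rank $r\le n-2$. If $\Pi$ had two points, then $|I'|\ge r+2$. This has codimension $(|I'|-r)(n-1-r)\ge2$. Hence (c) holds. □

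**Lemma 4.3** *For the Pareto cone with $m\ge\max\{3,2n-2\}$, a generic $F$ satisfies (1) with $\alpha=1/2$.*

*Proof* Put $\delta=\sqrt\epsilon$. Lemma 3.3 gives a $K\delta$-model with
$$\xi H(h)\ge-\min\{|h|^2,5\delta|h|\}.\tag{3}$$
Fix small $r,\theta>0$, depending on $\bar x$, and put $W=\{h:|h|\le r,\ |Jh|\le\theta|h|\}$. For $x$ near $\bar x$ and small $\epsilon$, every $O(\delta)$-model satisfies
$$|h|\le K(|\phi(h)|+|h|^2),\qquad h\in(X-z)\setminus W.\tag{4}$$
If $J$ is injective, or if case (a) of Lemma 4.2 holds, then $W\cap(X-z)=\{0\}$. So (3), (4) and Lemma 3.4 suffice.

In cases (b) and (c), there is $\zeta'\in\Delta_m$ with
$$\sum\zeta_i'\nabla\phi_i(0)=\beta'v\quad\text{for some }\beta'\in\mathbb R,$$
and $\zeta'\to\zeta$ as $(x,\epsilon)\to(\bar x,0)$. In case (b), this is because a surjective linear system with a positive solution retains a nearby solution under small perturbations. In case (c), the quadratic bound in (3) gives such a $\zeta'$ with $\beta'=0$, and convergence follows from $\Pi=\{\zeta\}$.

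Put $\tau=\langle v,h\rangle$. Since $\langle\zeta,Q\rangle>0$, Taylor's formula gives
$$\xi H(h)\ge\sum\zeta_i'\phi_i(h)\ge\beta'\tau\qquad\text{on }W.$$
By (3), we also have $\xi H(h)\ge-10\delta|\tau|$ there. Let $\eta$ be the point of $[-10\delta,10\delta]$ nearest to $\beta'$. The two bounds imply $\xi H(h)\ge\eta\tau$ on $W$.

The model $H-\eta\tau\mathbf e$ therefore has nonnegative scalarization on $W$, and scalarization at least $-15\delta|h|$ elsewhere. Apply (4) and Lemma 3.4. □

We now turn to the Lorentz cone. Its curvature allows a perturbation perpendicular to the axis to increase the scalarization on both sides of a singular point.

**Lemma 4.4** *Let $C$ be the Lorentz cone, $q=0$, $m\ge n+2$ and $2m\ge3n-1$. Then a generic $F$ satisfies (1) with $\alpha=2/5$.*

*Proof* We have $2(m-n+1)>n$. By Lemma 3.5, at every $x$ the matrix $\nabla_y\varphi(x,x)$ is either injective, or has kernel $\mathbb Rv$ with $\partial_v^2\varphi(x,x)$ outside its range.

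Put $\delta=\epsilon^{2/5}$. Lemma 3.3 gives a $K\delta$-model $H=\phi$ with
$$\xi H(h)\ge-5\delta^{3/2}|h|.\tag{5}$$
Let $J=H'(0)$, and let the unit vector $v$ minimize $|Jv|$. If $|Jv|\ge\sqrt\delta$, then
$$\delta^{3/2}|h|\le\delta|Jh|\le K\delta(|H(h)|+|h|^2),$$
and Lemma 3.4 applies.

Suppose that $|Jv|<\sqrt\delta$, and put $Q=\frac12H''(0)(v,v)$. By compactness and the generic property above, for small $\epsilon$,
$$|w|+|s|\le K|Jw+sQ|,\qquad w\perp v,\ s\in\mathbb R.\tag{6}$$
Write $h=\tau v+w$ with $w\perp v$. Then
$$H(h)=\tau Jv+Jw+\tau^2Q+R,\qquad|R|\le K|h|(|w|+|h|^2).$$

Since $m\ge n+2$, there is a unit vector $b$ orthogonal to $e$, $Q$ and $J(v^\perp)$. Choose its sign so that $\langle b,Jv\rangle\ge0$. Define
$$H^1(h)=H(h)+L\delta\tau b,$$
where $L\ge1$ will be fixed below and $\epsilon$ is so small that $L\sqrt\delta\le1$. Until $L$ is fixed, the constants $K$ do not depend on it. We show that $H^1$ satisfies (2) with $O(\delta)$ in place of $\delta$.

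By (6), there is a fixed $r>0$ such that
$$|w|+|h|^2\le K(|H^1(h)|+\sqrt\delta\,|\tau|),\qquad|h|\le r.\tag{7}$$
If $|h|\ge r$ or $|w|\ge|\tau|$, it follows that $|h|\le K(|H^1(h)|+|h|^2)$. In these cases the bound $\xi H^1(h)\ge-KL\delta|h|$ suffices.

In the remaining case $|h|\le2|\tau|$. By (7) and Young's inequality, $|w|+|h|^2\le K(|H^1|+\delta)$. Hence
$$|R|\le K|\tau|(|H^1|+\delta).$$
Write $H(h)=(-T,\bar H)$ and $H^1(h)=(-T,\bar H^1)$. We may assume that $\xi H^1(h)<0$. Then $|\bar H^1|<T$ and $T\le|H^1|\le2T$. By (5),
$$T^2-|\bar H|^2\le20T\delta^{3/2}|\tau|\le100\delta T^2+\delta^2\tau^2.$$
The choice of $b$ gives $\tau\langle b,H\rangle\ge-|\tau||R|$. Therefore
$$|\bar H^1|^2\ge|\bar H|^2+L^2\delta^2\tau^2-KL\delta\tau^2(T+\delta).$$
Fix $L$ with $L^2\ge1+KL$. Combining the last two inequalities and dividing by $T+|\bar H^1|\ge T$, we obtain
$$-\xi H^1(h)=T-|\bar H^1|\le100\delta T+KL\delta\tau^2.$$
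This is the required estimate, and Lemma 3.4 gives (1). □

**Theorem 4.1** *Let $X\subset\mathbb R^n$ be compact and semi-algebraic, and let $d\ge3$. For generic $F\in\mathcal P$ with $\lambda_F\in\Lambda$, the problem $\lambda_F$ has*

(1) *order $1/2$, if $C$ is the Pareto cone and either $m\le2$ or $m\ge2n-2$;*

(2) *order $2/5$, if $C$ is the Lorentz cone, $q=0$, $m\ge n+2$ and $2m\ge3n-1$;*

(3) *order $1/3$, for every cone $C$ as in Section 2 and all $n,m,q$.*

*Proof* By Lemma 3.1, it suffices to establish estimate (1). Lemmas 4.1, 4.3 and 4.4 do so for the first two assertions. For the third, apply Lemma 3.3 with $\delta=\epsilon^{1/3}$, and then Lemma 3.4. □

## 5 Lower bounds for well-posedness of (GVEP)

In Lemmas 5.1–5.4, $G\equiv X$, $\lambda=(\varphi,G)$, and $\varphi$ is a smooth map on $\mathbb R^{2n}$ that vanishes on the diagonal. Nearness of maps refers to uniform convergence of all derivatives on compact sets. The examples therefore persist under all small smooth perturbations that vanish on the diagonal.

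**Lemma 5.1** *Let $a,b,c>0$. Suppose that, for each small $s>0$, there is $x(s)\in X$ with $\Phi(\lambda,x(s))\le Ks^a$ and with no solution within distance $cs^b$. Then $\lambda\in\Lambda$ and*
$$\liminf_{\epsilon\downarrow0}\epsilon^{-b/a}\omega_\lambda(\epsilon)>0.$$
*This remains true if Definition 3.1 is restricted to $\lambda'=\lambda$, or to exact solutions of $\lambda'$.*

*Proof* Any limit point of $x(s)$ as $s\to0$ is a solution, so $\lambda\in\Lambda$. With $\epsilon=Ks^a$, we have $x(s)\in E(\lambda,\epsilon)$. Also, if $L$ is a Lipschitz constant of $\xi_e\varphi$ on $X\times X$, then $x(s)$ is an exact solution for the map $\varphi+\min\{\epsilon,L|y-x|\}e$. This problem is within $|e|\epsilon$ of $\lambda$. □

**Lemma 5.2** *Let $C$ be the Pareto cone and $X=[-1,1]^n$. Put $\varphi^0_1=|y|^2-|x|^2$ and $\varphi_i^0=y_1-x_1$ for $i>1$. Every $\varphi$ near $\varphi^0$ satisfies the hypothesis of Lemma 5.1 with $(a,b)=(2,1)$.*

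*Proof* Define $x(s)$ near $0$ by $\nabla_y\varphi_1(x(s),x(s))=(s,0,\dots,0)$. Strong convexity gives $\varphi_1(x(s),y)\ge-s^2/2$ on $X$. If $|x-x(s)|\le cs$ with $c$ small, then $\partial_{y_1}\varphi_i(x,x)>0$ for every $i$. So $x$ is not a solution. □

In the next two examples we write $y-x=(h',\tau)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma 5.3** *Let $C$ be the Pareto cone, $3\le m\le2n-3$ and $X=[-1,1]^{n-1}\times[0,1]$. There is a cubic map $\varphi^0$ such that every $\varphi$ near $\varphi^0$ satisfies the hypothesis of Lemma 5.1 with $(a,b)=(3,1)$.*

*Proof* Put $k=\min\{m,n\}$ and $l=|n-m|+2$. The assumption on $m$ says exactly that $l\le n-1$. Split $h'=(w,w')\in\mathbb R^{k-1}\times\mathbb R^{n-k}$. Put $\ell_i(w)=w_i$ for $i<k$ and $\ell_k(w)=-\sum_iw_i$. Define
$$\begin{aligned}
\varphi_i^0&=\ell_i(w)+x_1\tau+x_2\tau^2+\tau^3+\sum_{j=1}^{n-k}w_j'(w_j'+x_{j+2}),&&1\le i\le k,\\
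\varphi^0_{k+j}&=x_{j+2}\tau-\tau^2,&&1\le j\le m-k.
\end{aligned}$$

(i) *Reduction to a curve.* For $x$ near $0$ and $|\tau|\le1$, minimize $\max_{i\le k}\varphi_i(x,y)$ over $y\in[-1,1]^{n-1}\times\{x_n+\tau\}$.

For $\varphi^0$, the unique minimizer is given by $w=0$ and $w_j'=-x_{j+2}/2$. All $k$ functions are active, with affinely independent gradients and multipliers $1/k$. The Hessian of the Lagrangian is positive definite on $\{w=0\}$. By compactness, the minimizers and multipliers for nearby $\varphi$ are near these. They therefore solve the Lagrange equations with all $k$ functions active, and this system is nonsingular.

By the implicit function theorem, there is a unique minimizer $\gamma(x,\tau)$. It is smooth and depends continuously on $\varphi$, together with its derivatives. Put
$$p(x,\tau)=\varphi_1(x,\gamma)=\dots=\varphi_k(x,\gamma),\qquad r_j(x,\tau)=\varphi_{k+j}(x,\gamma).$$
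We may assume that $3\le\partial_\tau^3p\le12$ and $\partial_\tau^2r_j\le-1$. Comparison with $y=x$ gives $p(x,0)\le0$.

The map $w\mapsto(\varphi_i-\varphi_k)_{i<k}$ is injective on the box, being $C^1$-close to an invertible linear map. So $\gamma(x,0)=x$ whenever the $w'$-part of $\gamma(x,0)-x$ vanishes. If $m>n$, there is no $w'$-part, and hence $r_j(x,0)=0$ for all $x$.

(ii) *Approximate solutions.* Require the $w'$-part of $\gamma(x,0)-x$ to vanish, and impose
$$\partial_\tau p(x,0)=\partial_\tau^2p(x,0)=0,\qquad\partial_\tau r_j(x,0)=0\quad\forall j.$$
For $\varphi^0$, these $l$ equations are $x_1=\dots=x_l=0$, up to nonzero factors. So, for nearby $\varphi$, they have a solution $x(s)$ near $0$ with $x_n=s$ and $x_i=0$ for $l<i<n$.

At this point $p=U(\tau)\tau^3$ with $1/2\le U\le2$. Every $y\in X$ has $\tau\ge-s$. Hence $\Phi(\lambda,x(s))\le2s^3$.

(iii) *Absence of nearby solutions.* Suppose that $x$ is a solution and $|x-x(s)|\le cs$, with $c$ small. For $\tau=s/8$ and $\tau=-s/2$, we have $\gamma(x,\tau)\in X$ and
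$$r_j(x,\tau)\le Kcs|\tau|-\tau^2/2<0.$$
So $p(x,\tau)\ge0$ at both values. Since $p(x,0)\le0$ and $|\partial_\tau^2p(x,0)|\le Kcs$, Taylor's formula gives
$$-Kcs^2-\frac{s^2}{32}\le\partial_\tau p(x,0)\le Kcs^2-\frac{s^2}{8}.$$
This is impossible for small $c$. □

The last example uses two scales. The approximate solution is at a distance of order $s^2$ from one face of $X$, and of order $s$ from another.

**Lemma 5.4** *Let $C$ be the Lorentz cone, $n+2\le m\le2n-4$ and*
$$X=\{x\in[-1,1]^{n-2}\times[0,1]^2:\ x_n\le x_{n-1}\ \text{ or }\ x_n\ge4x_{n-1}\}.$$
*There is a cubic map $\varphi^0$ such that every $\varphi$ near $\varphi^0$ satisfies the hypothesis of Lemma 5.1 with $(a,b)=(5,2)$.*

*Proof* On $\mathbb R^m$ use the coordinates $A=z_0+\bar z_1$ and $B=z_0-\bar z_1$. Split the remaining coordinates as $(V,W)\in\mathbb R^{n-1}\times\mathbb R^{m-n-1}$. Put
$$\mathcal L(z)=|\bar z|^2-z_0^2=|V|^2+|W|^2-AB,$$
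and denote the associated bilinear form by the same letter. Then $-\operatorname{int}C=\{\mathcal L<0,\ B<0\}$, and on this set
$$-\xi_e(z)\le-\mathcal L(z)/|z|.\tag{8}$$
Put $l=m-n+2\le n-2$, and define $\varphi^0$ by
$$A=x_1\tau+x_2\tau^2+\tau^3,\qquad B=x_3\tau-\tau^2,\qquad V=h',\qquad W=(x_4,\dots,x_l)\tau.$$

(i) *Reduction to a curve.* For $x$ near $0$ and $|\tau|\le1$, consider $\mathcal L(\varphi(x,y))$ on $[-1,1]^{n-1}\times\{x_n+\tau\}$. Its Hessian is close to $2I$. It has a unique minimizer $\gamma(x,\tau)$, which is smooth and close to $x+(0,\tau)$ together with its derivatives. Since $\varphi(x,x)=0$, we have $\gamma(x,0)=x$.

Write $\varphi(x,\gamma(x,\tau))=\tau P(x,\tau)$ and $p=\mathcal L(P)$. Both $P$ and $p$ are smooth. On the slice,
$$\mathcal L(\varphi(x,y))\ge\tau^2p(x,\tau)+\tfrac12|y-\gamma(x,\tau)|^2.\tag{9}$$
For $\varphi^0$, we have $P_B=x_3-\tau$, $P_V=0$ and
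$$p=x_4^2+\dots+x_l^2+(\tau-x_3)(x_1+x_2\tau+\tau^2).$$
So, for nearby $\varphi$, the derivative $\partial_\tau P_B$ is close to $-1$ and $\partial_\tau^3p$ is close to $6$. By first-order optimality, $P$ is $\mathcal L$-orthogonal to $\partial_{y_i}\varphi(x,\gamma)$ for $i<n$. Hence $|P_V|\le\theta|P|$, where $\theta$ is as small as we wish.

Let $\tau_1(x)$ be the zero of $\nu(x,\tau)=x_n+\tau-4\gamma_{n-1}(x,\tau)$. It is smooth, since $\partial_\tau\nu$ is close to $1$.

(ii) *Choice of the point.* Let $L$ be a large constant, and let $s$ be small compared with $1/L$. All constants below are independent of $L$. Set $x_{n-1}=s/2$, $x_n=Ls^2$ and $x_i=0$ for $l<i\le n-2$. Determine $x_1,\dots,x_l$ by
$$P_B(x,s)=0,\qquad P_W(x,s)=0,\qquad p[0,s]=0,\qquad p[0,s,\tau_1(x)]=0.$$
Here brackets denote divided differences of $p(x,\cdot)$, which are smooth in the nodes. For $\varphi^0$ and $s=0$, the equations read
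$$x_3=\dots=x_l=0,\qquad x_1-x_2x_3=0,\qquad x_2-x_3=0.$$
This system is nonsingular at $0$. The implicit function theorem gives a solution $x=x(s)\in X$ near $0$.

At this point $\frac32s\le\tau_1\le3s$. Newton's interpolation formula gives
$$p(x,\tau)=p(x,s)+\tau(\tau-s)(\tau-\tau_1)U(\tau),\qquad\tfrac12\le U\le2.\tag{10}$$
At $\tau=s$, we have $p=|P_V|^2$ and $\partial_\tau p=2\langle P_V,\partial_\tau P_V\rangle-P_A\partial_\tau P_B$. The latter has absolute value at least $|P_A|/2$, and it is $O(s^2)$ by (10). Thus
$$|P(x,s)|\le Ks^2,\qquad0\le p(x,s)\le Ks^4.\tag{11}$$

(iii) *Estimate of the rationality function.* Let $y\in X$ with $\varphi(x,y)\in-\operatorname{int}C$. Put $\tau=y_n-x_n$ and $k=|y-\gamma(x,\tau)|$. By (9),
$$p<0,\qquad k^2\le2\tau^2|p|,\qquad-\mathcal L(\varphi(x,y))\le\tau^2|p|.$$
By (10) and (11), either $-Ls^2\le\tau<0$ or $s<\tau<\tau_1$.

In the first case, $|p|\le Ks^2|\tau|$ and $k\le Ks|\tau|^{3/2}$. Also $|P_B|\ge s/2$, so $|\varphi(x,y)|\ge s|\tau|/K$. By (8),
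$$-\xi_e\varphi(x,y)\le Ks\tau^2\le KL^2s^5.$$

In the second case, $|p|\le Ks^2(\tau_1-\tau)$ and $k\le Ks^2\sqrt{\tau_1-\tau}$. We have $y_{n-1}<s<y_n$, so membership in $X$ forces $y_n\ge4y_{n-1}$. Hence $\nu(x,\tau)\ge-4k$, which gives $\tau_1-\tau\le8k$. It follows that $\tau_1-\tau\le Ks^4$. Therefore $-\mathcal L(\varphi(x,y))\le Ks^8$, while $|\varphi(x,y)|\ge s^2/K$. By (8), $-\xi_e\varphi(x,y)\le Ks^6$.

Together, the two cases give $\Phi(\lambda,x)\le KL^2s^5$.

(iv) *Absence of nearby solutions.* Suppose that $\tilde x$ is a solution with $|\tilde x-x|\le s^2$. The difference $D(\tau)=P(\tilde x,\tau)-P(x,\tau)$ has $C^1$ norm $O(s^2)$. Put $N=\partial_\tau P(x,s)$. For $|\tau|\le4s$, using (11), we have
$$P(x,\tau)=(\tau-s)N+O(s^2),\qquad D(\tau)=D(0)+O(s^3).$$
Put $\eta=2\mathcal L(N,D(0))$. Expanding $\mathcal L(P+D)$ and using (10) and (11), we obtain
$$p(\tilde x,\tau)=(\tau-s)\big[\tau(\tau-\tau_1)U(\tau)+\eta\big]+O(s^4).\tag{12}$$

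Take $\tau_-=-(L-1)s^2$ and $\tau_+=\tau_1(\tilde x)=\tau_1+O(s^2)$. The last coordinate of $\gamma(\tilde x,\tau_-)$ lies in $[0,2s^2]$, and the preceding one is close to $s/2$. The point $\gamma(\tilde x,\tau_+)$ satisfies $y_n=4y_{n-1}>0$. So both points belong to $X$.

At both points, the $B$-coordinate $\tau P_B(\tilde x,\tau)$ of $\varphi$ is negative. Since $\tilde x$ is a solution, $p(\tilde x,\tau_\pm)\ge0$. By (12),
$$\eta\ge-Ks^3,\qquad\tfrac12(L-1)s^3+\eta\le Ks^3.$$
These inequalities are incompatible once $L$ is fixed large enough. □

Next, we combine the upper and lower bounds.

**Theorem 5.1** *Let $C$ be the Pareto cone, $n,m\ge1$, $d\ge3$ and $q\ge0$. The generic order of (GVEP), in the sense of Definition 3.2, equals $1/2$ if $m\le2$ or $m\ge2n-2$. It equals $1/3$ if $3\le m\le2n-3$.*

*Proof* Theorem 4.1 gives condition (i) of Definition 3.2. Lemmas 5.1–5.3 give condition (ii). If $q>0$, take $g$ near $(-1,\dots,-1)$, so that $G\equiv X$. □

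**Theorem 5.2** *Let $C$ be the Lorentz cone, $d\ge3$, $q=0$ and $(3n-1)/2\le m\le2n-4$. The generic order of (GVEP), in the sense of Definition 3.2, equals $2/5$.*

*Proof* The inequalities imply $n\ge7$ and $m\ge n+2$. Apply Theorem 4.1 and Lemmas 5.1 and 5.4. □

**Remark 5.1** By Lemma 5.1, both theorems remain true for the Hadamard modulus alone and for the Levitin-Polyak modulus alone. A particular set $X$ may allow a better order. We have not determined the generic order for the Lorentz cone outside the setting of Theorem 5.2, or on convex sets; the set in Lemma 5.4 is a nonconvex union of two polytopes.

Finally, the case $m=1$ of Theorem 5.1 gives the result for (GEP).

**Corollary 5.1** *Let $X\subset\mathbb R^n$ be compact and semi-algebraic, $d\ge3$ and $q\ge0$. A generic polynomial (GEP) that belongs to $\Lambda$ has order $1/2$. For $X=[-1,1]^n$, no larger order holds generically.*
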